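# THE LEAST PUSHFORWARD DENSITY OF A DEEP TANH NETWORK

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We determine how slowly the hidden densities of an invertible tanh network can grow with depth. For Gaussian input, width $d\ge2$, depth $K$, free biases and weight norms at most $\rho\ge1$, the least achievable density supremum is $\min\{K,\rho/(\rho-1)\}^{d/2}$, up to an absolute constant per coordinate. At width one it is of order $\sqrt K$, however large the weights are. In particular, from width two onward there are infinitely deep tanh networks whose densities stay bounded and whose hidden-to-hidden Jacobians are nearly isometric at every input. The proof uses a Newton iteration to make the layers cancel one another's distortion. It also shows that orientation-preserving diffeomorphisms can be approximated arbitrarily well under a density bound that does not depend on the accuracy.

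## 1 INTRODUCTION

The volume distortion of a neural network enters several recent generalization bounds (Hashimoto et al., 2024). For saturating activations, Anonymous (2027) measures this distortion by the supremum $M$ of the pushforward density. For a fixed network, a readout of norm $B$ on $r$ orthonormal features then satisfies

$$\mathfrak R_n\le B\sqrt{Mr/n}.$$

That paper shows that $K$ tanh layers with identity weights give $M=\Theta(K^{3d/2})$. Its bound for general mixing matrices is exponential in $K$ when the matrices are near the identity.

Some growth appears unavoidable. Every layer has a strictly concave log-Jacobian, so it compresses the edge of the data relative to the center. A weight matrix multiplies all volumes by one factor and cannot undo this. The usual remedy is to place the data in an almost linear part of the activation (Pennington et al., 2017; Kidger & Lyons, 2020). But tanh is affine on no interval, so this part must shrink as the depth increases, and the density again diverges. We therefore ask: *can any choice of weights keep the density bounded at every depth?*

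The answer depends on the width. At width one, the Schwarzian derivative records the distortion of every layer and cannot be reset. At width two and above, the layers can bend the data so that later distortion cancels earlier distortion, to any accuracy and at a fixed signal size. Writing $M^*$ for the least achievable supremum over the first $K$ layers, we prove

$$M^*(d,\rho,K)^{2/d}\asymp\begin{cases}K,&d=1,\\[2pt] \min\Big\{K,\dfrac{\rho}{\rho-1}\Big\},&d\ge2,\end{cases}$$

with absolute constants, including when $K=\infty$. The main work is the upper bound at infinite depth. Appendix B compares the result with earlier work and credits the techniques used.

## 2 Problem Setup

**Invertible networks.** Let $T$ be coordinatewise tanh. A network of width $d$ is a finite or infinite chain

$$Z_0=X,\qquad Z_l=T(W_lZ_{l-1}+b_l)=f_l(X),$$

with invertible $W_l\in\mathbb R^{d\times d}$ and biases $b_l\in\mathbb R^d$. Except in Section 5, $X\sim\mathcal N(0,I_d)$.

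**Pushforward density.** The density of $Z_l$ satisfies $p_l(f_l(x))=p_X(x)/|\det Df_l(x)|$. We write $M_l=\|p_l\|_\infty$.

**The extremal quantity.** For $\rho\ge1$ and $K\in\mathbb N\cup\{\infty\}$, define

$$M^*(d,\rho,K)=\inf\Big\{\sup_{1\le l\le K}M_l:\ \|W_l\|_{\rm op}\le\rho\text{ for all }l\Big\}.$$

The supremum covers every truncation of the network, so a network cannot conceal a collapse by expanding the data again at the end. We read $\rho/(\rho-1)$ as $\infty$ at $\rho=1$.

## 3 When Depth Forces the Density to Grow

There are two obstructions to a bounded density. The first concerns the size of the weights, and the second is specific to width one. Proofs are in Appendix D.

### 3.1 The Entropy Cost of a Layer

**Proposition 3.1 (Entropy lower bound).** *If $\|W_l\|_{\rm op}\le\rho$ for all $l\le K$, then*

$$M_K^{2/d}\ \ge\ \frac1{2\pi e}\sum_{i=0}^{K-1}\rho^{-2i}\ \ge\ \frac1{16\pi e}\min\Big\{K,\frac\rho{\rho-1}\Big\}.$$

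For nonexpansive weights, shrinking the signal attains this order.

**Proposition 3.2 (Shrinking the signal).** *Let $\varepsilon_0=1$, and let $\varepsilon_l>0$ satisfy $\sum_{l\ge1}\varepsilon_l^2\le1/2$. The network with $W_l=(\varepsilon_l/\varepsilon_{l-1})I$ and $b_l=0$ has $M_l=(\sqrt{2\pi}\,\varepsilon_l)^{-d}$.*

### 3.2 The Summability Criterion at Width One

**Theorem 3.3 (Width one).** *There is an absolute constant $C$ such that every network of width one, with arbitrary weights and biases, satisfies $\sum_{l\ge1}M_l^{-2}\le C$.*

Conversely, Proposition 3.2 realizes every positive sequence with $\sum M_l^{-2}\le\pi$. The possible growth rates at width one are therefore exactly those with square-summable reciprocals. For example, $\sqrt l\log l$ is possible and $\sqrt{l\log l}$ is not.

## 4 Bounded Density at Infinite Depth

### 4.1 Width Two Suffices

**Theorem 4.1 (An infinite network with bounded density).** *For $d\ge2$ and $0<\xi\le1/2$, there is $\gamma=\gamma(d,\xi)\in(0,1/10]$ with the following property. Given $1<\rho\le2$, put*

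$$t=\tfrac12\sqrt{\rho-1},\qquad\varepsilon=\gamma t.$$

*There is an infinite network of width $d$ such that:*

1. *$W_1=I$, $\|W_2\|_{\rm op}\le1$, and $\|W_l-I\|_{\rm op}\le\rho-1$ for $l\ge3$. All bias entries have modulus at most $2\sqrt{\rho-1}$.*
2. *$M_l\le(8/\varepsilon)^d$ for every $l$.*
3. *At every input and for all $l\ge k\ge2$, the singular values of $\partial Z_l/\partial Z_k$ lie in $[\lambda^{-1},\lambda]$, where $\lambda=\rho(1+\xi)/(1-\xi)$.*

Apart from one rescaling layer, this network is an arbitrarily small perturbation of the identity-weight chain, whose density grows like $K^{3d/2}$. Combining it with Section 3 gives the law announced in the introduction.

**Theorem 4.2 (The least density supremum).** *For all $\rho\ge1$ and $K\in\mathbb N\cup\{\infty\}$, with absolute implied constants,*

$$M^*(1,\rho,K)^2\asymp K,\qquad M^*(d,\rho,K)^{2/d}\asymp\min\Big\{K,\frac\rho{\rho-1}\Big\}\quad(d\ge2).$$

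*In particular, $M^*(d,\rho,\infty)$ is finite if and only if $d\ge2$ and $\rho>1$.* (Appendix F)

### 4.2 From Small Error to Arbitrarily Small Error

The following calculation motivates the construction. At preactivation $\operatorname{arctanh}\theta+\varepsilon x$, the log-Jacobian of $T$ is

$$\text{const}-2\varepsilon\,\theta\cdot x-\varepsilon^2\sum_j(1-\theta_j^2)x_j^2+O(\varepsilon^3).$$

The quadratic term has a fixed sign. If earlier layers have sheared $x_2$ into $x_2+ax_1^2$, however, the linear term supplies a multiple of $x_1^2$ of either sign. This multiple dominates when $\varepsilon\ll|a\theta_2|$. The difficulty is that each correction uses more layers, which create new errors of every degree. We control all degrees together.

Let $|x|$ be the maximum norm on $\mathbb C^d$, let $D_r=\{|x|<r\}$, and put $\|u\|_r=\sup_{D_r}|u|$. A *letter* is a holomorphic map $D_4\to\mathbb C^d$ that is real on real points. A *word* is a finite sequence of letters $g_1,\dots,g_m$. Its *prefixes* are $P_i=g_i\circ\cdots\circ g_1$, and we use the same symbol for the word and for $P_m$. For $r+\kappa\le4$, the word is *$(r,\kappa)$-confined* if $\|P_i-\mathrm{id}\|_r\le\kappa$ for all $i$.

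Fix $0<\beta\le1/10$. A *gate* is the time-$\tau$ flow, with $|\tau|\le\beta/20$, of one of the vector fields

$$e_j,\qquad x_ie_j\ \ (i\ne j),\qquad x_j^2e_j.\tag{1}$$

Let $\mathcal A$ be a set of letters containing all real translations. We say that $\mathcal A$ has property $\mathcal P(r,\kappa,\delta)$ if every gate $\phi$ admits an $(r,\kappa)$-confined word $w$ over $\mathcal A$, not consisting only of translations, with $\|w-\phi\|_r\le\delta$.

**Theorem 4.3 (Accuracy threshold).** *For $d\ge2$ there is $\delta_*(d,\beta)>0$ such that $\mathcal P(2,\beta,\delta_*)$ implies $\mathcal P(3/2,2\beta,\delta)$ for every $\delta>0$.* (Appendix E)

The set $\mathcal A$ is the same on both sides, and it need not contain inverses. For networks, we take $\mathcal A$ to consist of the translations and the *layer letters*

$$L_{A,\theta}=S_\theta\circ(I+A),\qquad S_\theta(x)_j=\frac{\tanh(\varepsilon x_j)}{\varepsilon\,(1+\theta_j\tanh(\varepsilon x_j))}.\tag{2}$$

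Here $\theta\in[-t,t]^d$, and the real matrix $A$ has at most one nonzero entry, of modulus at most $t^2$. These are tanh layers in coordinates magnified by $1/\varepsilon$.

**Proposition 4.4 (Tanh layers reach the threshold).** *There is an absolute constant $C$ such that, for all $\gamma$ sufficiently small in terms of $\beta$ and all $0<t\le1/2$, the letters (2) with $\varepsilon=\gamma t$, together with the translations, have property $\mathcal P(2,\beta,C\gamma)$.* (Appendix F.1)

We thus shrink the signal once, to pass the threshold. Concatenating words that approximate the identity with summable errors then gives Theorem 4.1.

## 5 Approximation under a Fixed Density Bound

The same construction applies to targets other than the identity.

**Theorem 5.1 (Accuracy does not require concentration).** *Let $d\ge2$ and $\rho>1$. Let $X$ have a bounded density supported in a compact cube $\Omega$, and let $F$ be an orientation-preserving $C^\infty$ diffeomorphism of $\mathbb R^d$. There is $M<\infty$ such that, for every $\zeta>0$, some finite network of width $d$ and some affine readout $R$ satisfy*

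$$\|R\circ f_K-F\|_{C^1(\Omega)}\le\zeta,\qquad \max_l\|W_l\|_{\rm op}\le\rho,\qquad\max_lM_l\le M,\qquad\|DR\|_{\rm op}\le M.$$

The depth depends on $\zeta$, but the density bound and the readout norm do not (Appendix F.4).

## 6 Conclusion and Limitations

Depth forces the density to diverge only at width one or under nonexpansive weights. In every other case it can be kept bounded, and the optimal bound is $(\rho/(\rho-1))^{d/2}$ up to a constant per coordinate.

These are existence results. The constant $\gamma$ produced by the proof is extremely small, and we make no claim about random or trained weights. The construction also uses biases. Without them, a bounded density forces the Jacobian determinant at the origin to grow exponentially (Appendix D.1), so parts 2 and 3 of Theorem 4.1 cannot both hold. Whether bounded density alone is possible without biases remains open.

## A NOTATION

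The standard Gaussian density is $\varphi$. The Euclidean operator norm is $\|\cdot\|_{\rm op}$. Otherwise, derivatives are measured in the operator norm induced by the maximum norm. Cauchy's estimates then read

$$\|Du\|_{r-s}\le\|u\|_r/s,\qquad\|D^2u\|_{r-s}\le4\|u\|_r/s^2.$$

The bracket of vector fields is $[U,V]=DV\,U-DU\,V$. A *monomial field* is $x^\alpha e_j$, and its degree is $\deg\alpha=\sum_i\alpha_i$. Juxtaposition of maps denotes composition.

## B RELATED WORK AND COMPARISON WITH EXISTING BOUNDS

| Networks | Density supremum through depth $K$, for fixed $d$ | Source |
|---|---|---|
| Identity weights | $\Theta(K^{3d/2})$ | Anonymous (2027) |
| Weights near the identity | at most $e^{O(K)}$ | Anonymous (2027) |
| Best nonexpansive weights | $\Theta(K^{d/2})$ | Theorem 4.2 |
| Best weights, $d=1$ | $\Theta(K^{1/2})$ | Theorem 4.2 |
| Best weights, $d\ge2$, fixed $\rho>1$ | $\Theta(1)$ | Theorem 4.2 |

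**Signal propagation.** Part 3 of Theorem 4.1 is a form of dynamical isometry (Saxe et al., 2014). For wide random networks, Pennington et al. (2017) obtain it by reducing the signal variance as the depth grows, and Murray et al. (2021) by enlarging the linear region of the activation. Here the activation, width and signal size stay fixed while the depth is infinite.

**Narrow networks.** Kidger & Lyons (2020) pass information through a smooth activation by encoding it in an interval that shrinks with the desired error. Hwang (2023) uses their construction to approximate diffeomorphisms at width $d+2$, and Stier (2026) uses the same encoding. What is new in Theorem 5.1 is the bound on all hidden densities, uniformly in the error.

**Techniques.** Generating polynomial fields from shears and low-degree fields is classical (Andersén & Lempert, 1992; Cuchiero et al., 2020). So is passing from bracket generation to approximation of diffeomorphisms (Agrachev & Sarychev, 2020). These arguments have exact, reversible flows available, which tanh layers do not provide.

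Commutator estimates on shrinking complex domains appear in Ghys (1993). Recursive improvement of gates is the idea of the Solovay–Kitaev algorithm (Dawson & Nielsen, 2006), its inverse-free version (Bouland & Giurgica-Tiron, 2021), and concatenated corrected gates (Khodjasteh et al., 2009). Those works concern linear operators. To handle analytic maps we use Newton iteration with truncation, as in KAM theory (Moser, 1966). The persistence of negative Schwarzian derivative under composition is familiar from Singer (1978).

## C Auxiliary Analytical Lemmas

**Lemma C.1 (Maps near the identity).** *Let $r>3s>0$ and $0\le\sigma\le s/10$. All maps below are holomorphic, and the implied constants are absolute.*

*(a) Products. If $g_i=\mathrm{id}+u_i$ and $\sum_i\|u_i\|_r\le\sigma$, then on $D_{r-2s}$ all partial compositions are within $\sigma$ of the identity, and*
$$g_m\cdots g_1=\mathrm{id}+\textstyle\sum_iu_i+O(\sigma^2/s).$$

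*(b) Inverses. If $\|g-\mathrm{id}\|_r\le\sigma$, then $g$ is injective on $D_{r-s}$. Its inverse is defined on $D_{r-2s}$ and is within $\sigma$ of the identity there.*

*(c) Commutators. If $g=\mathrm{id}+u$ and $h=\mathrm{id}+v$ with $\|u\|_r,\|v\|_r\le\sigma$, then on $D_{r-3s}$,*
$$h^{-1}g^{-1}hg=\mathrm{id}+[u,v]+O(\sigma^3/s^2).$$

*(d) Substitution. Let $g_1,\dots,g_m$ be an $(r,\sigma)$-confined word with prefixes $P_i$. Suppose that $\|\tilde g_i-g_i\|_r\le\delta$ and $m\delta\le s/10$. Then $\tilde P_i=\tilde g_i\cdots\tilde g_1$ is defined on $D_{r-2s}$, and $\|\tilde P_i-P_i\|_{r-2s}\le3m\delta$.*

*Proof.* (a) Every intermediate point is within $\sigma$ of the initial point $x$. Replacing it by $x$ in $u_i$ costs at most $\sigma\|u_i\|_r/s$.

(b) We have $\|Dg-I\|_{r-s}\le1/10$, which gives injectivity. If the closed ball of radius $2|e|$ about $x$ lies in $D_{r-s}$, the contraction principle gives

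$$g(x)+e=g(x')\quad\text{for some }x'\text{ with }|x'-x|\le2|e|.\tag{3}$$

Taking $e=x-g(x)$ solves $g(x')=x$ for $x\in D_{r-2s}$. Then $|x'-x|=|x'-g(x')|\le\sigma$.

(c) Put $y=h^{-1}g^{-1}hg(x)$. All intermediate points are within $4\sigma$ of $x$. By Taylor's formula,

$$gh(y)-gh(x)=hg(x)-gh(x)=[u,v](x)+O(\sigma^3/s^2).$$

The left side is $(I+E)(y-x)$ for a matrix $E$ of norm at most $3\sigma/s$. Since $[u,v](x)=O(\sigma^2/s)$, the claim follows.

(d) We show by induction that $\tilde P_i(x)=P_i(x_i)$ with $|x_i-x|\le2i\delta$. Given this for $i$, we have $P_i(x_i)\in D_r$, so $\tilde P_{i+1}(x)=P_{i+1}(x_i)+e$ with $|e|\le\delta$. Apply (3) to $P_{i+1}$. Finally, $P_i$ is $1.1$-Lipschitz on $D_{r-s}$. □

We also use two immediate observations.

**Concatenation.** Suppose that $w_1,\dots,w_m$ are $(r,\kappa)$-confined, and that each $w_i\cdots w_1$ with $i<m$ is within $\sigma$ of the identity on $D_{r'}$, where $r'+\sigma\le r$. Then the concatenated word is $(r',\kappa+\sigma)$-confined.

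**Reversal.** The reverse of a word of gates is obtained by reversing the order and negating the times. Let $h$ be an $(r,\sigma)$-confined word of gates, with $\sigma\le s/10$. The prefixes of its reverse are the maps $P_ih^{-1}$. Hence the reverse represents $h^{-1}$ and is $(r-2s,2\sigma)$-confined.

## D Proofs for Section 3

### D.1 Proof of Proposition 3.1

Let $H_l$ be the differential entropy of $Z_l$. Change of variables gives

$$H_l=H_{l-1}+\log|\det W_l|+\mathbb E\sum_j\log(1-Z_{lj}^2)\le H_{l-1}+\log|\det W_l|-\mathbb E\|Z_l\|_2^2.\tag{4}$$

All terms are finite, because $\log\cosh^2u\le2|u|$ and the preactivations are integrable.

Put $y_l=2\pi e\cdot e^{-2H_l/d}$. Since $H_l\ge-\log M_l$, we have $y_l\le2\pi eM_l^{2/d}$. Gaussians maximize entropy for a given second moment, so $\mathbb E\|Z_l\|_2^2\ge d/y_l$. For $l\ge1$ we also have $H_l\le d\log2$, so $y_l>4$. Thus (4) gives

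$$\rho^{-2}y_{l-1}\le y_le^{-2/y_l}\le\frac{y_l^2}{y_l+2}\le y_l-1.$$

Iteration proves the first inequality. For the second, Bernoulli's inequality gives $\rho^{-2i}\ge1/2$ whenever $0\le i\le\rho/(4(\rho-1))$. □

If all biases vanish, then $Df_K(0)=W_K\cdots W_1$. If also $M_l\le M$ for all $l$, summing (4) gives

$$\log|\det Df_K(0)|\ge\frac{dK}{2\pi eM^{2/d}}-\log M-H_0.$$

This is the exponential growth stated in Section 6.

### D.2 Proof of Proposition 3.2

The coordinates are independent, so take $d=1$. The rescaled states $y_l=f_l(x)/\varepsilon_l$ satisfy $y_l=\tanh(\varepsilon_ly_{l-1})/\varepsilon_l$, and hence $|y_l|\le|x|$. Since $\cosh^2v\le e^{v^2}$,

$$\varepsilon_l\,p_l(f_l(x))=\varphi(x)\prod_{k=1}^l\cosh^2(\varepsilon_ky_{k-1})\le\varphi(x)e^{x^2/2}=(2\pi)^{-1/2}.$$

Equality holds at $x=0$. □

### D.3 Proof of Theorem 3.3

Let $u_l=W_lf_{l-1}+b_l$ and $g_l=|f_l'|^{-1/2}$. The Schwarzian derivative $\mathcal Sf=f'''/f'-\frac32(f''/f')^2$ satisfies $\mathcal S\tanh=-2$ and $\mathcal S(f\circ u)=((\mathcal Sf)\circ u)(u')^2+\mathcal Su$. Also $g_l''=-\frac12(\mathcal Sf_l)g_l$. Therefore

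$$g_l''=q_lg_l,\qquad q_l=\sum_{k=1}^l(u_k')^2\ge\sum_{k=1}^lg_k^{-4}.\tag{5}$$

Put $G_l=\max_{[-2,2]}g_l$. Then $M_l\ge\varphi(2)G_l^2$, so it suffices to bound $\sum_lG_l^{-4}$.

For $n\ge0$, let $a_n=1+2^{-n}$ and $I_n=[-a_n,a_n]$. The *level* of layer $l$ is the largest $n\ge0$ such that $q_l\ge16^n$ throughout $I_n$. If there is no such $n$, the level is $-1$. Every level is finite because $q_l(0)$ is finite.

At level $n\ge0$, the maximum principle applied to $g_l''\ge16^ng_l$ gives

$$g_l(x)\le G_l\frac{\cosh(4^nx)}{\cosh(4^na_n)}\qquad(x\in I_n).$$

On $I_{n+1}$ the ratio is at most $2e^{-2^{n-1}}$. Hence

$$G_l^{-4}\le16e^{-2^{n+1}}g_l(x)^{-4}\qquad(x\in I_{n+1}).\tag{6}$$

This also holds at level $-1$, since $g_l\le G_l$ on $I_0$.

Take any finite set of layers of level $n$, and let $l^*$ be the last of them. Some $x\in I_{n+1}$ has $q_{l^*}(x)<16^{n+1}$. Summing (6) at this point and using (5) bounds the sum of $G_l^{-4}$ over the set by $16^{n+2}e^{-2^{n+1}}$. Consequently,

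$$\sum_lM_l^{-2}\le\varphi(2)^{-2}\sum_{n\ge-1}16^{n+2}e^{-2^{n+1}}<\infty.\qquad\square$$

## E Proof of the Accuracy Threshold

We first show that exact gates produce fields of degree $N$ at quasi-polynomial cost. The Taylor tail of an analytic error decays much faster than this cost grows, which allows a Newton iteration.

### E.1 Short words for monomial fields

**Lemma E.1 (Monomial words).** *Let $d\ge2$, let $N$ be sufficiently large, and put*

$$k_*=2\lceil\log_2(N+1)\rceil+2,\qquad\Lambda=N^{10(k_*+1)}.$$

*For $0<\eta\le e^{-\log^3N}$ and every monomial field $Y$ of degree at most $N$, there is a word $h$ of at most $(8N/\eta)^{k_*}$ gates, each with time $\pm\eta$, that is $(1+1/N,\Lambda\eta)$-confined and satisfies*

$$\|h-\mathrm{id}-\eta Y\|_{1+1/N}\le\Lambda\eta^2.$$

*Proof.* **Step 1: brackets.** Let $u,v$ be monomials not involving $x_j$, and let $i\ne j$. Direct calculation gives

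$$vx_je_j=\tfrac12[ve_j,x_j^2e_j],\qquad uve_j=[ue_j,vx_je_j],\tag{7}$$

$$x_j^ne_j=\tfrac n2[x_j^{n-1}e_i,x_i^2e_i]+[x_j^ne_i,x_ie_j]\qquad(n\ge1),\tag{8}$$

$$ux_j^ne_j=\tfrac1{n+1}[ue_j,x_j^{n+1}e_j]\qquad(n\ge0).\tag{9}$$

Identity (8) is where $d\ge2$ is needed.

Start with the fields (1) in round zero. In each round, add the monomial fields of degree at most $N+1$ that can be written as

$$Y=c[U,V]+c'[U',V'],\qquad0\le c,c'\le N,\tag{10}$$

using fields already present. By (7), two rounds double the degree up to which the fields $ue_j$ with $u$ free of $x_j$ are present. All such fields of degree at most $N+1$ are thus present after $k_*-2$ rounds. One round of (8) and one of (9) give all monomial fields of degree at most $N$.

**Step 2: words.** Put $s=N^{-2}$, $r_k=1+2/N-5ks$ and $\Lambda_k=N^{10(k+1)}$. For large $N$, we have $r_{k_*}\ge1+1/N$, and all the monomial fields involved have norm at most $9$ on $D_{r_0}$. Moreover, $\Lambda=e^{O(\log^2N)}$, so $\Lambda\eta$ is eventually smaller than any fixed power of $1/N$. This verifies the smallness hypotheses of Lemma C.1 below.

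We show that each field $Y$ present in round $k$ has an $(r_k,\Lambda_k\eta)$-confined word of length at most $(8N/\eta)^k$ that is within $\Lambda_k\eta^2$ of $\mathrm{id}+\eta Y$ on $D_{r_k}$. In round zero, use a single gate.

For the induction step, let $Y$ be as in (10). The words for $U$ and $V$ represent maps within $10\eta$ of the identity. Form their commutator using their reverses. It is $(r_k-3s,3\Lambda_k\eta)$-confined. By Lemma C.1(c) and Cauchy's estimate, on $D_{r_k-3s}$ it equals

$$\mathrm{id}+\eta^2[U,V]+O(N^4\Lambda_k\eta^3),\qquad\text{where }[U,V]=O(N^2).$$

Repeat this commutator $\lfloor c/\eta\rfloor$ times, and then repeat the one for $U',V'$ a total of $\lfloor c'/\eta\rfloor$ times. The displacements sum to $O(N^3\eta)$. By Lemma C.1(a), on $D_{r_{k+1}}$ the result equals

$$\mathrm{id}+\eta Y+O(N^5\Lambda_k\eta^2+N^2\eta^2+N^8\eta^2).$$

The three errors come from the commutators, the rounding and the composition, respectively. Their sum is at most $\Lambda_{k+1}\eta^2$. The confinement is $3\Lambda_k\eta+O(N^3\eta)\le\Lambda_{k+1}\eta$, and the length has grown by a factor of at most $8N/\eta$. □

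### E.2 The Newton step

**Lemma E.2 (Improving the accuracy).** *There is $\delta_0(d,\beta)>0$ such that, for $1\le r\le2$, $0<\kappa\le1$, $0<\delta\le\delta_0$ and $\ell=\log(1/\delta)$,*

$$\mathcal P(r,\kappa,\delta)\ \Longrightarrow\ \mathcal P(r-1/\ell,\ \kappa+1/\ell,\ \delta^{3/2}).$$

*Proof.* Set $N=\lceil\ell^3\rceil$, $s=1/N$ and $\eta=e^{-\log^3N}$. The symbol $Q$ denotes a bound of the form $\exp(C\log^4N)$, where $C$ depends only on $d$ and may increase from line to line. Thus $Q=\delta^{-o(1)}$. The quantities $1/\eta$, $N^d$ and the word lengths in Lemma E.1 are all at most $Q$. Throughout, $\delta$ is sufficiently small.

**Step 1: directions of correction.** Index the pairs $(\alpha,j)$ with $\deg\alpha<N$ by $\nu$. There are at most $dN^d$ of them. Put $Y_\nu(x)=(x/r)^\alpha e_j$.

Apply Lemma E.1 to $x_1x^\alpha e_j$, and conjugate the resulting word by the dilation $x\mapsto rx$. This changes gate times by a factor of at most two. We obtain an $(r+s,2\Lambda\eta)$-confined word of gates with

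$$h_\nu=\mathrm{id}+\eta x_1Y_\nu+O(\Lambda\eta^2)\quad\text{on }D_{r+s}.$$

Define $V_\nu=(Dh_\nu)^{-1}e_1-e_1$. Cauchy's estimate and the Neumann series give

$$\|V_\nu+\eta(\alpha_1+1)Y_\nu\|_r=O(N^2\Lambda\eta^2)\le\eta^{3/2}.$$

Consider the real square matrix of Taylor coefficients of the $V_\nu$ in the basis $(Y_\nu)$. It is a diagonal matrix with entries of modulus at least $\eta$, plus a matrix with entries of modulus at most $\eta^{3/2}$. Since $dN^d\eta^{1/2}\le1/2$, it has an inverse of norm at most $2/\eta$.

Let $E$ be a bounded holomorphic field on $D_{r-5s}$ that is real on real points. Its coefficients in this basis are at most $(r/(r-5s))^N\|E\|_{r-5s}=O(\|E\|_{r-5s})$. Hence there are real numbers $a_\nu$ such that

$$\sum_\nu|a_\nu|\le Q\|E\|_{r-5s},\qquad E+\sum_\nu a_\nu V_\nu\ \text{ has no Taylor terms of degree}<N.\tag{11}$$

**Step 2: implementing the directions.** In $h_\nu$ and in its reverse, replace each gate by the word supplied by $\mathcal P(r,\kappa,\delta)$. Call the results $h_\nu^+$ and $h_\nu^-$. Lemma C.1(d) gives

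$$\|h_\nu^\pm-h_\nu^{\pm1}\|_{r-3s}\le Q\delta.\tag{12}$$

For real $|a|\le s/10$, define the word over $\mathcal A$

$$c_{\nu,a}(x)=h_\nu^-\big(h_\nu^+(x)+ae_1\big)-ae_1,$$

and put $E_\nu=c_{\nu,0}-\mathrm{id}$. For $x\in D_{r-5s}$, both $h_\nu(x)$ and $h_\nu^+(x)+ae_1$ lie in $D_{r-4s}$. On that domain, (12) and Cauchy's estimates give

$$Dh_\nu^-=O(1),\qquad D^2h_\nu^-=O(N^2),\qquad Dh_\nu^--D(h_\nu^{-1})=O(Q\delta).$$

Expand in $a$ and use $D(h_\nu^{-1})\circ h_\nu=(Dh_\nu)^{-1}$. On $D_{r-5s}$ this yields

$$E_\nu=O(Q\delta),\qquad c_{\nu,a}=\mathrm{id}+E_\nu+aV_\nu+O\big(Q(\delta|a|+a^2)\big).\tag{13}$$

The error $E_\nu$ does not depend on $a$. We can therefore choose the translations to cancel the errors of the correcting words themselves.

**Step 3: cancellation.** Let $\phi$ be a gate and $w$ its given word. Gates and their inverses are $2$-Lipschitz on $D_3$, so $E_0=\phi^{-1}w-\mathrm{id}$ satisfies $\|E_0\|_r\le2\delta$.

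Apply (11) to $E=E_0+\sum_\nu E_\nu$. It gives $\sum|a_\nu|\le Q\delta$. Let $w'$ consist of all the words $c_{\nu,a_\nu}$, in any order, followed by $w$. By (13) and Lemma C.1(a), on $D_{r-7s}$,

$$\phi^{-1}w'=\mathrm{id}+R+O(Q\delta^2),\qquad R=E+\sum_\nu a_\nu V_\nu.$$

The field $R$ is bounded by $Q\delta$ and vanishes to order $N$ at the origin. The Schwarz lemma on complex lines through the origin gives

$$\|R\|_{r-1/\ell}\le\Big(\frac{r-1/\ell}{r-7s}\Big)^NQ\delta\le e^{-N/(4\ell)}Q\delta\le\delta^2.$$

Hence $\|w'-\phi\|_{r-1/\ell}\le Q\delta^2\le\delta^{3/2}$.

**Step 4: confinement.** The word $w'$ is a concatenation of the given $(r,\kappa)$-confined words and of translations of size at most $Q\delta$. Consider a partial composition of these pieces that stops before the final piece $w$.

Its completed factors $c_{\nu,a_\nu}$ move points by at most $Q\delta$ in total. Its unfinished factor moves points by $O(\Lambda\eta)+Q\delta$, by Lemma C.1(d) applied to the prefixes of $h_\nu$ and of its reverse. The sum is below $1/(2\ell)$ on $D_{r-1/\ell}$. By concatenation, $w'$ is $(r-1/\ell,\kappa+1/\ell)$-confined. It contains $w$, so it does not consist only of translations. □

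### E.3 Proof of Theorem 4.3

Choose $\delta_*\le\delta_0$ so small that $3/\log(1/\delta_*)\le\beta$. Apply Lemma E.2 successively with $\delta_n=\delta_*^{(3/2)^n}$. The total loss of radius and the total increase in confinement are each

$$\sum_{n\ge0}\frac1{\log(1/\delta_n)}=\frac3{\log(1/\delta_*)}\le\beta.$$

Thus $\mathcal P(3/2,2\beta,\delta_n)$ holds for every $n$, and $\delta_n\to0$. □

## F Proofs for the Network Constructions

### F.1 Proof of Proposition 4.4

Assume $\gamma\le1/10$, so that $\varepsilon\le1/20$. Then $S_\theta$ is holomorphic on $D_5\supset(I+A)D_4$, and uniformly there

$$S_\theta(x)_j=x_j-\varepsilon\theta_jx_j^2+O(\varepsilon^2).$$

Put $m=\lceil1/(t\varepsilon)\rceil$. For the time-$\tau$ flow $\phi^\tau$ of a field in (1), define a step $g$ as follows:

- For $e_j$, use $L_{0,0}$ followed by translation by $(\tau/m)e_j$.
- For $x_ie_j$, use $L_{A,0}$ with $Ax=(\tau/m)x_ie_j$.
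- For $x_j^2e_j$, use $L_{0,\theta}$ with $\theta=-\tau e_j/(m\varepsilon)$.

These letters are admissible because $1/m\le t\varepsilon\le t^2$. In each case, $\|g-\phi^{\tau/m}\|_3=O(\varepsilon^2)$.

The word consisting of $m$ copies of $\phi^{\tau/m}$ is $(3,\beta/2)$-confined, since $9|\tau|/(1-3|\tau|)\le\beta/2$. Apply Lemma C.1(d) with $r=3$ and $s=1/2$. As $m\varepsilon^2\le2\gamma$, each $g^i$ with $i\le m$ is within $O(\gamma)$ of $\phi^{i\tau/m}$ on $D_2$. A prefix ending inside a two-letter step differs from some $g^i$ by $O(\varepsilon^2)$. For small $\gamma$, the word $g^m$ is therefore $(2,\beta)$-confined and has the required accuracy. □

### F.2 Proof of Theorem 4.1

**Step 1: an infinite word.** Set $\beta=\xi/(10\sqrt d)$. Choose $\gamma$ in Proposition 4.4 so that $C\gamma\le\delta_*(d,\beta)$. This choice does not depend on $t$.

The identity is a gate. Theorem 4.3 therefore gives, for each $n\ge1$, a $(3/2,2\beta)$-confined word $w_n$ that contains a layer letter and satisfies $\|w_n-\mathrm{id}\|_{3/2}\le2^{-n}\beta$. On $D_{1.4}$, every $w_n\cdots w_1$ is within $\beta$ of the identity. So every prefix $P$ of the infinite concatenation satisfies $\|P-\mathrm{id}\|_{1.4}\le3\beta$. Cauchy's estimate gives

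$$\|DP-I\|_{\rm op}\le\sqrt d\cdot3\beta/0.4\le\xi\quad\text{on }(-1,1)^d.\tag{14}$$

**Step 2: conversion to a network.** Merge consecutive translations, and write the infinite word as

$$x_l=L_{A_l,\theta_l}(x_{l-1}+c_l),\qquad l\ge2.$$

Each $c_l$ is a difference of two prefixes, so $|c_l|\le6\beta$. Take $W_1=I$, $b_1=0$ and $x_1=Z_1$. With $\Delta_l=\operatorname{diag}(1-\theta_{lj}^2)$, the addition formula for tanh reads

$$T(\operatorname{arctanh}\theta_l+\varepsilon x)=\theta_l+\varepsilon\Delta_lS_{\theta_l}(x).$$

Put $\theta_1=0$, and define

$$W_2=\varepsilon(I+A_2),\qquad W_l=(I+A_l)\Delta_{l-1}^{-1}\quad(l\ge3),$$

$$b_l=\operatorname{arctanh}\theta_l-W_l\theta_{l-1}+\varepsilon(I+A_l)c_l\quad(l\ge2).$$

By induction, for $l\ge2$ there is a prefix $P_l$ with

$$Z_l=\theta_l+\varepsilon\Delta_lx_l=\theta_l+\varepsilon\Delta_lP_l(Z_1).\tag{15}$$

**Step 3: the estimates.** All weights are invertible, and $\|W_2\|_{\rm op}\le1$. Since $t^2\le1/4$, we have $|b_l|\le4t$ and, for $l\ge3$,

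$$\|W_l-I\|_{\rm op}\le\frac{2t^2}{1-t^2}\le4t^2=\rho-1.$$

This proves part 1.

Next, $\varphi(x)\cosh^2x\le e^2/\sqrt{2\pi}<3$, so $M_1\le3^d$. The network is injective, so (14) and (15) give

$$M_l\le3^d\big[\varepsilon(1-t^2)(1-\xi)\big]^{-d}\le(8/\varepsilon)^d.$$

This proves part 2.

Finally, $\partial Z_l/\partial Z_k=\Delta_l\,DP_l\,(DP_k)^{-1}\Delta_k^{-1}$. Part 3 follows from (14) and $(1-t^2)^{-1}\le\rho$. □

### F.3 Proof of Theorem 4.2

The lower bounds follow from Proposition 3.1 and Theorem 3.3.

For finite $K$, use Proposition 3.2 with $\varepsilon_l=(2K)^{-1/2}$ for $1\le l\le K$. The weights are nonexpansive, and we obtain $(M^*)^{2/d}\le K/\pi$.

For $d\ge2$, split the coordinates into blocks of sizes two and three. On each block, use Theorem 4.1 with $\xi=1/2$ and weight bound $\rho'=\min\{\rho,2\}$. The block densities multiply, and the block-diagonal weights have norm at most $\rho$. With the absolute constant $\gamma_0=\min\{\gamma(2,\frac12),\gamma(3,\frac12)\}$,

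$$\sup_lM_l^{2/d}\le\frac{256}{\gamma_0^2(\rho'-1)}\le\frac{256}{\gamma_0^2}\cdot\frac\rho{\rho-1}.$$

Take the better of the two constructions. □

### F.4 Proof of Theorem 5.1

We may assume $\rho\le2$. Take $\beta=1/10$, and fix $t,\gamma,\varepsilon$ so that Proposition 4.4 and Theorem 4.3 apply. These choices do not depend on $\zeta$.

**Step 1: polynomial steps.** Let $Y=\sum_ic_iY_i$ be a real combination of monomial fields, and fix a large $N\ge\deg Y$. For small $\eta$, apply Lemma E.1 to each $Y_i$ with parameter $|c_i|\eta$. Reverse the words for which $c_i<0$, and concatenate. Then replace the gates by words from Theorem 4.3, with accuracy so high that the total substitution error is at most $\eta^2$.

Lemma C.1 with $s=1/(10N)$ shows that, for all small $\eta$, the result is a $(1,3\beta)$-confined word over $\mathcal A$ equal to

$$\mathrm{id}+\eta Y+O_Y(\eta^2)\quad\text{on }D_1.\tag{16}$$

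**Step 2: following an isotopy.** The maps $x\mapsto(F(ux)-F(0))/u+uF(0)$, for $0<u\le1$, extend smoothly to $u=0$ and join $DF(0)$ to $F$. Since $GL^+(d)$ is connected, there is a smooth isotopy $F_u$ from the identity to $F$. Choose $\mu\in(0,1]$ so that every $\tilde F_u(x)=\mu F_u(x/\mu)$ maps $\mu\Omega$ into $[-1/4,1/4]^d$.

Approximate the generating field of $\tilde F_u$, uniformly in $u$ and in $C^1([-1/2,1/2]^d)$, by a polynomial field that is piecewise constant in $u$. By Gronwall's inequality for the flow and its variational equation, the resulting flow can be made arbitrarily close to $\tilde F_u$ in $C^1(\mu\Omega)$, uniformly in $u$.

Fix such a field, and discretize each of its finitely many time intervals using (16). By Cauchy's estimate, the local error is $O(\eta^2)$ in $C^1([-1/2,1/2]^d)$. The discrete Gronwall inequality shows that the iterates converge to the flow in $C^1(\mu\Omega)$, uniformly in time, as $\eta\to0$.

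**Step 3: uniform density.** Every prefix of the resulting word has the form $P\circ G$. Here $G$ is $C^1$-close to some $\tilde F_u$ and takes values in $(-1/2,1/2)^d$, while $\|P-\mathrm{id}\|_1\le0.3$. Thus $\|DP-I\|_{1/2}\le0.6$. For all sufficiently accurate approximations,

$$|\det D(P\circ G)|\ge\tfrac12(0.4)^d\min_{u,\ x\in\mu\Omega}\det D\tilde F_u(x)=:J>0,$$

and $J$ does not depend on $\zeta$.

Convert the word into a network as in Appendix F.2, starting from the state $\mu X$ in place of $Z_1$. The first weight is then $\varepsilon\mu(I+A)$. All weights have norm at most $\rho$, and

$$M_l\le\|p_X\|_\infty\,J^{-1}\big[\mu\varepsilon(1-t^2)\big]^{-d}.$$

The readout inverts the affine encoding in (15), applies any final translation, and divides by $\mu$. Its linear part has norm at most $[\mu\varepsilon(1-t^2)]^{-1}$. Both bounds are independent of $\zeta$, while Step 2 makes the $C^1$ error at most $\zeta$. □
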